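# How Much Context Do Two-Stage Decision Models Need? Tight Worst-Case Bounds for Monotone Preferences over Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable models of human choice often edit each feature separately, possibly in light of a few *context* features, and then aggregate the results. Cousins et al. (2025) derive such two-stage models from axioms, alongside a larger class in which preferences are only required to be transitive and monotone. We determine, up to constant factors, how well a context of $k$ features predicts this larger class. Consider uniformly random options with $d$ binary features and a deterministic, transitive, monotone decision-maker, and put $K=(d-k)/\sqrt d$. In the worst case, the best two-stage model with additive aggregation has advantage $\Theta(\min\{1,\log(2+K)/K\})$ over guessing. If a decision tree selects the context adaptively, the advantage is $\Theta(\min\{1,(\log d)/K\})$. Conditioning on 99% of the features therefore improves the guarantee by at most a constant factor. Constant advantage requires conditioning on all but $O(\sqrt d)$ features, or all but $O(\sqrt d\log d)$ adaptively. The fixed-context impossibility extends to smooth Bradley–Terry decision-makers on independent continuous features. We also show that approximating every monotone Boolean function to fixed error under the uniform distribution takes decision-tree depth $d-\Theta(\sqrt d\log d)$.

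## 1 Introduction

A model of someone's decisions is easier to trust when its parts resemble the steps that person takes. Cousins et al. (2025) propose a class of models with this aim. An *editing rule* first transforms each feature of an option. A *dominance test*, such as tallying or Bradley–Terry aggregation, then compares the edited options. Features interact through a set $\omega$ of context features, whose values select the editing rules. In kidney allocation, for instance, the value placed on life years gained may depend on whether the patient has dependents.

The size of $\omega$ controls expressiveness. An empty context gives a generalized additive model (GAM), and a full context permits any score. The experiments of Cousins et al. use at most one context feature. Their Theorem 3.6 places the resulting *conditional GAM trees* next to the *multivariate monotonic models*, which dispense with their compositionality axioms.

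A practitioner can often justify monotonicity much more easily than compositionality. The natural response to doubts about compositionality is then to enlarge the context. We ask what this achieves: if the decision-maker is known only to be transitive and monotone, what accuracy can $k$ context features guarantee?

We answer this question for every $k$, up to constant factors in the advantage, for deterministic choices between uniformly random binary options (Section 3). With no context, either tallying or a single feature has advantage $\Omega(\log d/\sqrt d)$. This is still the optimal order when the context contains any fixed fraction less than one of the features. The guarantee changes from chance to near-perfect prediction only when about $\sqrt d$ features remain outside the context. Choosing the context adaptively moves this point by a factor of order $\log d$.

The decision-maker behind the impossibility results is simple to describe. Each conjunction of features is a *reason* with some strength, and the option with the strongest reason wins. With suitable random strengths, no context that leaves enough features unread can identify the decisive reason. The unread features then act through interactions that additive rules do not capture. These are bounds on approximation, so they hold with unlimited data and computation.

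## 2 Related Work

The closest work on preferences is by Kitch and Shah (2026, Proposition 4.2). They give a monotone preference on which every GAM incurs a Kendall-tau error, by extending a two-feature obstruction to more features. We allow context, show that accuracy can fall to chance, and determine the rate. Gkolemis et al. (2026) develop additive models with conditional feature effects for interpretable prediction.

Our case $k=0$ is a pairwise version of known results on weak learning of monotone Boolean functions. Blum, Burch and Langford (1998) use random monotone DNFs to show that polynomially many queries yield advantage only $O(\log d/\sqrt d)$. O'Donnell and Wimmer (2013) match this order using constants, single coordinates and majority. Our contribution is the dependence on $k$. A model with $k$ context features has at least $2^k$ free parameters, and counting hypotheses against a random DNF gives only $O((k+\log d)/\sqrt d)$. That bound is vacuous from $k\approx\sqrt d$ onward, whereas the actual transition occurs at $d-k\approx\sqrt d$.

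Our construction is a ranking-valued form of the random DNFs of Talagrand (1996) and Blum et al. Our positive results use the influence bound of Bshouty and Tamon (1996) and the hypercontractive arguments of Kahn, Kalai and Linial (1988) and Friedgut (1998). We apply Friedgut's argument after a random restriction.

Several works study what remains of a Boolean function after some coordinates are revealed. Galicza and Pete (2020) bound the information in sparse sets of coordinates, and we use the same link between random subsets and noise stability. Eldan, Wigderson and Wu (2022) show that low-influence functions stay undetermined under random restrictions. Here the restriction is chosen with full knowledge of the function, possibly adaptively. Blais et al. (2014) approximate every monotone function by a DNF of size $2^{d-\Omega(\sqrt d)}$. Corollary 3.6 gives size $2^{d-\Omega(\sqrt d\log d)}$, although their error is one-sided and ours is two-sided.

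## 3 A Model of Prediction with Limited Context

Let $\mathcal X=\{0,1\}^d$. We identify an option $x$ with the set of features it has, and write $|x|$ for their number. A *decision-maker* is an injective function $u:\mathcal X\to\mathbb R$ that is increasing in every feature. Its choices are
$$F_u(x,y)=\operatorname{sgn}(u(x)-u(y)).$$
A *predictor* is a function $G:\mathcal X^2\to[-1,1]$, which picks $x$ over $y$ with probability $(1+G(x,y))/2$. For independent uniform options $X,Y$, its *advantage* is
$$\operatorname{adv}(u,G)=\mathbb E[F_u(X,Y)G(X,Y)].$$
Its accuracy is $(1+\operatorname{adv}(u,G))/2$. The advantage of a *score* $s:\mathcal X\to\mathbb R$ means that of the predictor $\operatorname{sgn}(s(x)-s(y))$.

### 3.1 Contexts and Two-Stage Predictors

**Definition 3.1 (Contexts and Model Classes).**

1. A **fixed $k$-context** partitions $\mathcal X$ into cells according to the values of a set $\omega$ of $k$ features.
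2. An **adaptive $k$-context** partitions $\mathcal X$ into the leaves of a decision tree that reads $k$ distinct features on each path.
3. A function is **cellwise additive** over a context if, on each cell, it is a nondecreasing function of an affine function.
4. The class $\mathcal H_k^{\rm fix}$ consists of the predictors $G$ for which every section $G(\cdot,y)$ and $G(x,\cdot)$ is cellwise additive over some fixed $k$-context. The class $\mathcal H_k^{\rm ad}$ is defined in the same way with adaptive contexts.

Both classes grow with $k$, and $\mathcal H_k^{\rm fix}\subseteq\mathcal H_k^{\rm ad}$.

**Remark 3.2 (Examples of Predictors).** If $|\omega|\le k$, then $\mathcal H_k^{\rm fix}$ contains every predictor
$$G(x,y)=\phi\Big(\sum_{i=1}^d\phi_i\big(h_i(x_i;x^\omega),\,h_i(y_i;y^\omega)\big)\Big),\tag{1}$$
where the editing rules $h_i$ and the functions $\phi_i$ are arbitrary, and $\phi:\mathbb R\to[-1,1]$ is nondecreasing. Taking $\phi_i(a,b)=a-b$ gives the conditional factor models of Cousins et al. with any increasing link. Taking $\phi_i(a,b)=\operatorname{sgn}(a-b)$ gives tallying of edited features, and $\phi_i(a,b)=2^{-i}\operatorname{sgn}(a-b)$ gives the prominent-feature heuristic. Predictors need not be transitive.

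### 3.2 Worst-Case Characterization

Define the guaranteed advantages
$$A_{\rm fix}(d,k)=\min_u\sup_{G\in\mathcal H_k^{\rm fix}}\operatorname{adv}(u,G),\qquad A_{\rm ad}(d,k)=\min_u\sup_{G\in\mathcal H_k^{\rm ad}}\operatorname{adv}(u,G).$$
The predictor, including its context, is chosen with full knowledge of $u$. Throughout, $d\ge2$, $0\le k<d$, and
$$m=d-k,\qquad K=m/\sqrt d.$$

**Theorem 3.3 (The Value of Context).** For uniform binary options and deterministic monotone decision-makers, the following hold with absolute constants.

1. **Fixed Context:**
$$A_{\rm fix}(d,k)=\Theta\Big(\min\Big\{1,\frac{\log(2+K)}{K}\Big\}\Big).$$
2. **Adaptive Context:**
$$A_{\rm ad}(d,k)=\Theta\Big(\min\Big\{1,\frac{\log d}{K}\Big\}\Big).$$
3. **Near-Perfect Prediction:** As $d\to\infty$, we have $A_{\rm fix}\to1$ if $m=o(\sqrt d)$, and $A_{\rm ad}\to1$ if $m=o(\sqrt d\log d)$.

Each guarantee is achieved by the tally $|x|$, a single feature, or a score that is constant on the cells of a context.

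The table gives the order of the guaranteed advantage in several regimes.

| Features outside the context | Fixed context | Adaptive context |
|---|---|---|
| $d$, or $d/100$ | $\log d/\sqrt d$ | $\log d/\sqrt d$ |
| $d^{3/4}$ | $\log d/d^{1/4}$ | $\log d/d^{1/4}$ |
| $\sqrt d\log d$ | $\log\log d/\log d$ | $1$ |
| $\sqrt d$ | $1$ | $1$ |

The scores that achieve item 1 are conditional GAM scores. Item 1 therefore also holds for that narrower class.

One might try to improve these rates by replacing the GAM in each cell with a richer model. The next result limits what this can achieve.

**Theorem 3.4 (Arbitrary Cell Models).** Let $\mathcal G$ be a family of at most $2^L$ subsets of $\mathcal X$, where $L\ge d$. Call $G$ *admissible* if each of its sections $g$ has an adaptive $k$-context such that, on each cell $Q$, every set $\{x\in Q:g(x)>\theta\}$ equals $Q\cap A$ for some $A\in\mathcal G$. There is a decision-maker $u$ such that every admissible $G$ satisfies
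$$\operatorname{adv}(u,G)=O\big((\log L)/K\big).$$

In particular, the rate in Theorem 3.3, item 2, is unchanged if each cell may also use its own Boolean circuit of a fixed polynomial size.

**Extending to Continuous Features.** The fixed-context impossibility also holds within the multivariate monotonic class of Cousins et al. on a continuous domain.

**Corollary 3.5 (Smooth Decision-Makers).** Let $X,Y$ be independent draws from a product distribution on $\mathbb R^d$ with atomless marginals. For each $k<d$, there is a smooth, strictly increasing surjection $h:\mathbb R^d\to\mathbb R$ such that $H(x,y)=\operatorname{logistic}(h(x)-h(y))$ satisfies
$$\mathbb E|2H-1|\ge1-2^{1-d},\qquad \mathbb E[(2H-1)G]\le A_{\rm fix}(d,k)+2^{1-d}$$
for every measurable $G$ of the form (1) with $|\omega|\le k$.

The first inequality says that an unrestricted model predicts this decision-maker almost perfectly. The failure of the two-stage models is thus not caused by noise.

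**Approximating Monotone Boolean Functions.** The same proofs settle the corresponding question for ordinary decision trees.

**Corollary 3.6 (Decision-Tree Depth).** Fix $0<\varepsilon<1/2$. The least depth at which every monotone Boolean function of $d$ bits has a decision tree with error at most $\varepsilon$, under the uniform distribution, is $d-\Theta_\varepsilon(\sqrt d\log d)$ as $d\to\infty$.

## 4 Discussion, Limitations, and Future Work

Transitivity and monotonicity alone give two-stage models only a vanishing guarantee in high dimension, unless the context contains nearly every feature. A constant guarantee for smaller contexts needs a further assumption, such as a limit on how features interact. This makes it valuable to test the compositionality axioms of Cousins et al. directly on decision-makers.

Our results are worst-case and asymptotic, and the constants are not optimized. They do not conflict with the good fits that Cousins et al. report for four or five features, and we do not claim that people resemble our construction. The positive results show that a predictor exists, but do not bound the data needed to learn it. Sharp constants, and matching rates for dependent features, remain open.

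## Appendix A: Proof Compendium

We first prove the guarantees in Theorem 3.3. We then construct the hard decision-maker, prove Theorem 3.4, and sharpen it for fixed contexts. The corollaries come last.

The letters $c,C$ denote positive absolute constants that may change between uses, and $\log$ is natural. We may assume that $d$ is large. For bounded $d$, the upper bounds follow from $\operatorname{adv}\le1$. The lower bounds follow because a single feature has positive advantage against each of the finitely many monotone orders.

### A.1 Standard Tools

We use the Fourier basis $\prod_{i\in S}(2x_i-1)$, as in O'Donnell (2014). Let $f:\mathcal X\to[-1,1]$ be nondecreasing. The derivative $D_if=(f|_{x_i=1}-f|_{x_i=0})/2$ lies in $[0,1]$ and has mean $\hat f(i)$. Hence
$$\sum_S|S|\hat f(S)^2\le\sum_i\hat f(i)\le\sqrt d.\tag{2}$$
Bonami's inequality states that $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$. Applied to $D_if$, it gives
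$$\sum_{S\ni i}3^{1-|S|}\hat f(S)^2\le\hat f(i)^{3/2}.\tag{3}$$
If $X'$ is obtained from $X$ by flipping each bit independently with probability $(1-e^{-t})/2$, then
$$N_f(t):=\tfrac12\mathbb E(f(X)-f(X'))^2=\sum_S(1-e^{-t|S|})\hat f(S)^2\le t\sqrt d.\tag{4}$$

We also use three published facts.

- **Concentration** (Efron–Stein for the variance; Warnke, 2016, for the tail). Let $W$ be a function of independent Bernoulli variables with means $p_T$. Suppose that changing variable $T$ changes $W$ by at most $c_T\le b$, and put $v=\sum_Tp_Tc_T^2$. Then
$$\operatorname{Var}W\le v,\qquad \mathbb P(|W-\mathbb EW|\ge a)\le2\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).\tag{5}$$
- **Anticoncentration** (Erdős, 1945). Suppose that a linear form in uniform bits has at least $j-1$ coefficients of magnitude at least $w>0$. It lies in any given half-open interval of length $w$ with probability at most $j^{-1/2}$.
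- **Counting** (Muroga, 1971). Halfspaces cut out at most $2^{d^2}$ subsets of $\mathcal X$.

### A.2 The Guarantees in Theorem 3.3

For nondecreasing $f:\mathcal X\to[-1,1]$, let $\psi(j)=\mathbb E[f(X)\mid |X|=j]$ and $\alpha(f)=\mathbb E|\psi(|X|)|$. The function $\psi$ is nondecreasing. Given a context, let $\bar f$ be the conditional expectation of $f$ on its cells.

The first lemma shows that a monotone function that tallying predicts poorly is stable under noise.

**Lemma A.1.** For such $f$ and all $t\ge0$, we have $N_f(t)\le\frac1{100}+C\alpha(f)(1+t\sqrt d)$.

*Proof.* Write $\alpha=\alpha(f)$. Each of the tails $|X|\ge d/2+3\sqrt d$ and $|X|\le d/2-3\sqrt d$ has probability at least $c$. Since $\psi$ is monotone,
$$|\psi(j)|\le C\alpha\quad\text{whenever }|j-d/2|\le3\sqrt d.$$

We have $N_f(t)\le\mathbb E|f(X)-f(X')|$. By Hoeffding's inequality, the event that $|X|$ or $|X'|$ lies outside the band $d/2\pm2\sqrt d$ contributes at most $8e^{-8}<1/100$.

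On the complementary event, condition on $j=|X|$, $a=|X'\setminus X|$ and $b=|X\setminus X'|$. Walk from $X$ to $X'$ by first making $\min(a,b)$ pairs of flips, each an addition followed by a removal, and then making the remaining flips. Take the added features, and the removed features, in uniformly random order.

By permutation symmetry, each vertex of the walk is uniform on its level. By monotonicity, a step between levels $l$ and $l+1$ changes $f$ by $\psi(l+1)-\psi(l)$ in expected absolute value. The conditional expectation of $|f(X)-f(X')|$ is therefore at most
$$(a+b)\big(\psi(j+1)-\psi(j)\big)+|\psi(j+a-b)-\psi(j)|.$$
The second term is at most $C\alpha$. In the first, $a+b$ is independent of $X$ and has mean at most $td/2$. Each level has probability at most $1/\sqrt d$, and the increments of $\psi$ over the band sum to at most $C\alpha$. The first term thus contributes at most $C\alpha t\sqrt d$. ∎

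The next lemma is the source of the gain from adaptivity.

**Lemma A.2.** Let $\sqrt d\le m\le d^{3/5}$. Every nondecreasing $f:\mathcal X\to[-1,1]$ has an adaptive $(d-m)$-context with
$$\mathbb E(f-\bar f)^2\le2N_f\Big(\frac{Cm}{d\log d}\Big)+5d^{-1/40}.$$

*Proof.* Form a set $M$ by including each feature independently with probability $q=2m/d$. With probability at most $e^{-m/16}$ we have $|M|<3m/2$. In that case use any context, at a squared error of at most $1$.

Otherwise, read all features outside $M$, obtaining values $z$ and a restriction $f_z$. By Parseval's identity, at most $m/2$ features have $\hat f_z(i)>\sqrt{2/m}$. Choose a set $U(z)\subseteq M$ of $m$ other features, and read everything except $U(z)$. Define $\ell$ by $3^\ell=d^{1/40}$. By (3), the squared error given $z$ is
$$\sum_{S\cap U(z)\ne\emptyset}\hat f_z(S)^2\le\sum_{|S|\ge\ell}\hat f_z(S)^2+3^\ell(2/m)^{1/4}\sum_{i\in M}\hat f_z(i).$$

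Now average the right side over all $M$ and $z$. By (2), the last sum has mean $q\sum_i\hat f(i)\le2m/\sqrt d$, so the last term has mean at most $4d^{-1/40}$. The first term has mean
$$\sum_T\hat f(T)^2\,\mathbb P(|T\cap M|\ge\ell)\le\sum_T\hat f(T)^2\min\{1,q|T|/\ell\}\le2N_f(q/\ell).$$
Some choice of $M$ does at least as well as the average. ∎

We now pass to pairwise comparisons. Fix a decision-maker $u$, and define its centered rank $R(x)=\mathbb E_YF_u(x,Y)$. This function is increasing and has mean zero. Its $2^d$ values are equally spaced in $[-1,1]$ with spacing $2^{1-d}$, and $\mathbb ER^2\ge1/4$. Put $\alpha=\alpha(R)>0$.

**Lemma A.3.**

1. The tally has advantage at least $\alpha$, and the score $x_i$ has advantage $\hat R(i)$.
2. For any context, the score $\mathbf 1[\bar R>0]$ has advantage at least $\mathbb E\bar R^2$.
3. If $\mathbb E(R-\bar R)^2\le\delta$ with $\delta>0$, the score $\bar R$ has advantage at least $1-8\delta^{1/3}-2^{1-d}$.

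*Proof.* The function $\Phi(a,b)=\mathbb E[F_u\mid |X|=a,|Y|=b]$ is nondecreasing in $a$ and vanishes when $a=b$. The tally's advantage is therefore $\mathbb E|\Phi(|X|,|Y|)|$, which is at least $\alpha$ by Jensen's inequality.

A $\{0,1\}$-valued score $s$ has advantage $\mathbb E[F_u(X,Y)(s(X)-s(Y))]=2\mathbb E[Rs]$. For $s=x_i$ this equals $\hat R(i)$. For $s=\mathbf 1[\bar R>0]$ it equals $\mathbb E|\bar R|\ge\mathbb E\bar R^2$.

Finally, $\bar R$ orders $X,Y$ correctly unless $|R(X)-R(Y)|\le2\delta^{1/3}$, or $|R-\bar R|>\delta^{1/3}$ at one of the two options. These events have total probability at most $4\delta^{1/3}+2^{-d}$. ∎

**We first show the lower bound in item 1.** Let $\eta$ be the best advantage of the tally, a single feature, or a score constant on the cells of a fixed $k$-context. Then $\eta\ge\alpha$, so we may assume $\alpha\le c_0$ for a small absolute constant $c_0$.

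Write $\operatorname{Stab}(t)=\sum_Se^{-t|S|}\hat R(S)^2$. At $t_0=c_0/(\alpha\sqrt d)$, Lemma A.1 gives $N_R(t_0)\le1/8$, so $\operatorname{Stab}(t_0)\ge\frac12\mathbb ER^2$. Use monotonicity of $\operatorname{Stab}$ for $t\le t_0$. For $t\ge t_0$, apply Jensen's inequality under the weights $\hat R(S)^2/\mathbb ER^2$. Together these give
$$\operatorname{Stab}(t)\ge\tfrac18\,2^{-t/t_0}\ge\tfrac18e^{-C\eta t\sqrt d}\qquad(t\ge0).\tag{6}$$

We claim that $\eta\ge c\log d/\sqrt d$ for every $k$. We may assume $\eta\le\log d/\sqrt d$. Hölder's inequality gives
$$\sum_i\hat R(i)=\mathbb E\big[\psi(|X|)(2|X|-d)\big]\le2\alpha^{3/4}\sqrt d.$$
Sum (3) over $i$, and use $\hat R(i)\le\eta$ and $\hat R(\emptyset)=0$. This yields
$$\operatorname{Stab}(\log3)\le2\eta^{5/4}\sqrt d\le d^{-1/10}.$$
Comparison with (6) proves the claim, which settles the case $m>d/4$.

Next let $\sqrt d\le m\le d/4$, and let $\omega$ be a uniformly random set of $d-m$ features. If $|S|\le d/2$, then
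$$\mathbb P(S\subseteq\omega)\ge(1-2m/d)^{|S|}\ge e^{-4m|S|/d}.$$
Hence $\mathbb P(S\subseteq\omega)\ge e^{-4m|S|/d}-e^{-2m}$ for every $S$. Since $\mathbb E\bar R^2=\sum_{S\subseteq\omega}\hat R(S)^2$, Lemma A.3 and (6) give
$$\eta\ge\operatorname{Stab}(4m/d)-e^{-2m}\ge\tfrac1{16}e^{-C\eta K}.$$
So either $C\eta K\ge\frac12\log(2+K)$ or $\eta\ge\frac1{16}(2+K)^{-1/2}$. As $K\ge1$, both alternatives imply $\eta\ge c\log(2+K)/K$. The case $m<\sqrt d$ follows from $m=\lceil\sqrt d\rceil$ by refining the context.

**We now show the lower bound in item 2.** If $m>d^{3/5}$, then $\log K\ge\frac1{10}\log d$, and item 1 suffices. Suppose $\sqrt d\le m\le d^{3/5}$. If $\alpha\ge c\min\{1,(\log d)/K\}$, use the tally. Otherwise, for small enough $c$, Lemmas A.1 and A.2 give an adaptive context with
$$\mathbb E(R-\bar R)^2\le\tfrac1{50}+C\alpha(1+K/\log d)+o(1)\le\tfrac18.$$
Then $\mathbb E\bar R^2\ge1/8$, and Lemma A.3 applies. Smaller $m$ again follows by refinement.

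**We now show item 3.** For a random fixed context, $\mathbb P(S\not\subseteq\omega)\le|S|m/d$. By (2), some fixed context therefore has $\mathbb E(R-\bar R)^2\le K$. For adaptive contexts we may assume $m\ge\sqrt d$, and Lemma A.2 with (4) gives $\mathbb E(R-\bar R)^2\le CK/\log d+o(1)$. Both conclusions follow from Lemma A.3, item 3. ∎

### A.3 The Strongest-Reason Decision-Maker

From here on, $\langle f\rangle_Q$ denotes the average of $f$ over a subcube $Q$, and $\langle f\rangle=\langle f\rangle_{\mathcal X}$. Unsubscripted $\mathbb E$ and $\mathbb P$ refer to the random construction.

Let $r\ge1$ be an integer, chosen later, and put $\gamma=18r/m$. We will bound the advantage by $O(r/K)=O(\gamma\sqrt d)$, so we may assume $\gamma\sqrt d\le1$.

Give each *reason* $T\subseteq[d]$ an independent exponential time $\tau_T$ of rate
$$\lambda_T=\gamma^{|T|}(1+\gamma)^{-d/2}.$$
Its strength is $e^{-\tau_T}$. Define
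$$V(x)=\max_{T\subseteq x}e^{-\tau_T},\qquad u(x)=V(x)+\epsilon\sum_i2^ix_i,$$
where $\epsilon>0$ is small enough to preserve all strict inequalities between values of $V$. Then $u$ is a decision-maker.

For $t>0$, call $T$ *active* if $\tau_T\le t$. Reasons are active independently, each with probability at most $t\lambda_T$. Let
$$f^t(x)=\mathbf 1[V(x)<e^{-t}],$$
the indicator that $x$ contains no active reason.

**Lemma A.4.** Let $\mathcal C$ be a family of $\{0,1\}$-valued functions that contains the constant $1$, and let $n\ge2$. Suppose that
$$|\langle(f^t-e^{-t})g\rangle|\le\delta\quad\text{for all }g\in\mathcal C\text{ and }e^{-t}\in\{1/n,\dots,(n-1)/n\}.\tag{7}$$
If $\mathbf 1[g>\theta]\in\mathcal C$ for every section $g$ of $G$ and every $\theta$, then $\operatorname{adv}(u,G)\le8(2\delta+1/n)$.

*Proof.* The sets $\{V<j/n\}$, for $0\le j\le n$, are initial segments of the order $u$ that run from $\emptyset$ to $\mathcal X$. Any initial segment $A$ lies between two consecutive ones. Applying (7) to $g$ and to $1$ gives $|\operatorname{Cov}(\mathbf 1_A,g)|\le2\delta+1/n$ for $g\in\mathcal C$.

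Up to sign and an additive constant, a section of $F_u$ is a sum of two such indicators $\mathbf 1_A$. A section $g$ of $G$ equals $-1+\int_{-1}^1\mathbf 1[g>\theta]\,d\theta$. So any section of $F_u$ and any section of $G$ have covariance at most $4(2\delta+1/n)$ in absolute value.

In the average of $F_u(X,Y)G(X,Y)$, replace the arguments of $G$ by independent copies, one at a time. Each replacement changes the average by a mean of such covariances. The final average is zero because $F_u$ is antisymmetric. ∎

We next collect the estimates needed for (7). The total rate of the reasons contained in $x$ is
$$\Lambda(x)=(1+\gamma)^{|x|-d/2}.$$
Put $\Lambda_Q=\langle\Lambda\rangle_Q$. The map $y\mapsto\exp(-te^y)$ is $1$-Lipschitz, and a direct computation gives
$$\Lambda_{\mathcal X}\le e^{\gamma^2d/8}\le2,\qquad\langle|e^{-t\Lambda}-e^{-t}|\rangle\le\langle|\log\Lambda|\rangle\le\gamma\sqrt d/2.\tag{8}$$

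Let $Q$ be a subcube whose set $M$ of free features has $|M|\ge m$. A reason is *alive* in $Q$ if none of its features is fixed to $0$. Its *trace* is then $T\cap M$, and it is contained in a fraction $2^{-|T\cap M|}$ of the options in $Q$. The alive reasons with trace $S$ have total rate
$$\Lambda_Q(1+\gamma/2)^{-|M|}\gamma^{|S|}.\tag{9}$$

Call an alive reason *short* if its trace has at most $r$ elements, and *long* otherwise. Since $\mathbf 1[|S|\le r]\le4^{r-|S|}$, the short reasons have total rate at most
$$\Lambda_Q4^r\Big(\frac{1+\gamma/4}{1+\gamma/2}\Big)^{|M|}\le\Lambda_Q4^re^{-\gamma|M|/6}\le4^{-r}\Lambda_Q.\tag{10}$$

For $x\in Q$, let $f_Q^t(x)$ indicate that $x$ contains no active long reason. By (10),
$$|\mathbb Ef_Q^t(x)-e^{-t\Lambda(x)}|\le t4^{-r}\Lambda_Q.\tag{11}$$
For a fixed indicator $g$, changing the status of a long reason $T$ changes $\langle f_Q^tg\rangle_Q$ by at most $2^{-|T\cap M|}$. Thus (5) applies to this average with
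$$b=2^{-r},\qquad v\le2^{-r}t\Lambda_Q.\tag{12}$$

### A.4 Proof of Theorem 3.4

Take $r=\lceil6\log_2L\rceil$ and $n=d$, and add the set $\mathcal X$ to $\mathcal G$. Every $t$ in (7) is at most $\log d$. Call a subcube $Q$ *regular* if it has at least $m$ free features and $\Lambda_Q\le d$. For each such $t$, consider three events.

1. No active reason is short in $\mathcal X$.
2. Every regular subcube has fewer than $d$ active short reasons.
3. For every regular $Q$ and every $A\in\mathcal G$, the average $\langle f_Q^t\mathbf 1_A\rangle_Q$ is within $1/d$ of its expectation.

There are $3^d$ subcubes. By (10), the first two events fail with probabilities at most $2t4^{-r}$ and $3^d(td4^{-r})^d$. By (5) and (12), the third fails with probability at most
$$3^d2^{L+2}\exp(-2^r/d^4)\le3^d2^{L+2}e^{-L^2}.$$
Summed over the values of $t$, these probabilities tend to zero. Fix a realization in which all the events hold. None of the events refers to a tree, so no union bound over trees is needed.

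Now take any adaptive $k$-context, and follow a uniform option $X$ down its tree to a cell $Q(X)$. Along the path, $\Lambda_Q$ is a nonnegative martingale whose initial value is at most $2$. By the maximal inequality, every node on the path is regular except with probability $2/d$.

Suppose that $f^t(X)\ne f^t_{Q(X)}(X)$. Then $X$ contains an active reason that is short in $Q(X)$. By event 1, this reason was long at the root. Each query removes at most one element of its trace, so the trace has exactly $r$ elements at some node of the path.

By event 2, a regular node has fewer than $d$ active alive reasons with a trace of that size. Given that $X$ reaches the node, each of them is contained in $X$ with probability $2^{-r}$. A path has at most $d$ nodes, so
$$\mathbb P_X\big(f^t(X)\ne f^t_{Q(X)}(X)\big)\le2/d+d^22^{-r}\le3/d.\tag{13}$$

Let $g$ agree on each cell with the indicator of a member of $\mathcal G$. We estimate $\langle(f^t-e^{-t})g\rangle$ as follows. Replace $f^t$ by $f_Q^t$ on each cell using (13), and discard the irregular cells. On the remaining cells, apply event 3 and then (11). Finally apply (8). This gives
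$$|\langle(f^t-e^{-t})g\rangle|\le\frac3d+\frac2d+\frac1d+td4^{-r}+\frac{\gamma\sqrt d}2=O(r/K).\tag{14}$$
Lemma A.4 completes the proof. ∎

The superlevel sets of a cellwise additive function are halfspaces on each cell. Taking $L=d^2$ therefore proves the upper bound in Theorem 3.3, item 2.

### A.5 The Upper Bound in Theorem 3.3, Item 1

To replace $\log d$ by $\log(2+K)$, we need a smaller $r$, for which counting halfspaces no longer works. We use the following lemma instead.

**Lemma A.5.** Let $S_1,\dots,S_N$ be disjoint nonempty sets of features, and let $f(x)$ indicate that $x$ contains none of them. Put $b_j=(|S_j|+1)2^{-|S_j|}$. Every halfspace indicator $g$ satisfies
$$|\operatorname{Cov}(f,g)|\le2\Big(\max_jb_j\cdot\sum_jb_j\Big)^{1/2}.$$

*Proof.* Write $g=\mathbf 1[\sum_iw_ix_i>\theta]$, and order the sets so that $w_j^*=\max_{i\in S_j}|w_i|$ is nonincreasing.

Fix the bits outside $S_j$ at random. If $w_j^*=0$, then $g$ becomes constant. Otherwise, $g$ can be nonconstant only if the outside sum lies in a fixed interval of length $|S_j|w_j^*$. That sum has at least $j-1$ coefficients of magnitude at least $w_j^*$. By Erdős's bound, $g$ is nonconstant with probability at most $(|S_j|+1)/\sqrt j$.

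With $a_j=\mathbf 1[S_j\subseteq x]$ and $p_j=2^{-|S_j|}$, telescoping gives
$$f-\langle f\rangle=\sum_j(p_j-a_j)\prod_{i<j}(1-a_i)\prod_{i>j}(1-p_i).$$
The two products lie in $[0,1]$ and do not involve the bits in $S_j$. Given the bits outside $S_j$, the average of $(p_j-a_j)g$ is zero if $g$ is constant, and has magnitude at most $p_j$ otherwise. Hence $|\operatorname{Cov}(f,g)|\le\sum_jb_j/\sqrt j$.

Let $b=\max_jb_j$ and $B_j=\sum_{i\le j}b_i\le jb$. Then
$$b_j/\sqrt j\le\sqrt b\,b_j/\sqrt{B_j}\le2\sqrt b\,\big(\sqrt{B_j}-\sqrt{B_{j-1}}\big).$$
Summing over $j$ proves the lemma. ∎

**We now show the upper bound.** It is trivial for $K<2$, and it follows from item 2 for $K>d^{1/250}$. Assume $2\le K\le d^{1/250}$, and take $r=\lceil4\log_2K\rceil$ and $n=\lceil K\rceil$. For each $t$ in (7),
$$t\le r,\qquad2^{-r}\le K^{-4},\qquad e^{9r}\le e^9K^{52}.$$

For a subcube $Q$ with exactly $m$ free features, let
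$$D_Q=\max_{g\text{ a halfspace indicator}}|\langle(f^t-e^{-t})g\rangle_Q|.$$
Let $D_\omega$ be the average of $D_Q$ over the cells of the fixed context $\omega$. By Lemma A.4, it suffices to find a realization with $D_\omega=O(r/K)$ for all $\omega$ and all $t$ in (7).

*Step 1: the expectation.* Put $\mu_Q=\langle f_Q^t\rangle_Q$, and decompose
$$f^t-e^{-t}=(f^t-f_Q^t)+(f_Q^t-\mu_Q)+(\mu_Q-\mathbb E\mu_Q)+(\mathbb E\mu_Q-e^{-t}).$$
By (10), (12) and (11), respectively, the first, third and fourth terms together contribute at most
$$2t4^{-r}\Lambda_Q+\sqrt{2^{-r}t\Lambda_Q}+\langle|e^{-t\Lambda}-e^{-t}|\rangle_Q$$
to $\mathbb ED_Q$.

For the second term, suppose first that the traces of the active long reasons are pairwise disjoint. Lemma A.5 then applies on $Q$, with $\max_jb_j\le(r+1)2^{-r}$. Moreover, (9) gives
$$\mathbb E\sum_jb_j\le t\Lambda_Q(1+\gamma m/2)=t\Lambda_Q(1+9r).$$
This case contributes at most $Cr\sqrt{2^{-r}t\Lambda_Q}$.

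Let $p$ be the probability that two of these traces overlap. By (9), the alive reasons containing a given free feature have total rate
$$\Lambda_Q\,\gamma\,(1+\gamma)^{m-1}(1+\gamma/2)^{-m}\le\Lambda_Q\gamma e^{9r}.$$
Hence $p\le m(t\Lambda_Q\gamma e^{9r})^2$, and the overlapping case contributes at most
$$p\le\sqrt p\le18rt\Lambda_Qe^{9r}/\sqrt m.$$

Now average over the cells, using (8), concavity of the square root, and $m\ge\sqrt d$. We obtain
$$\mathbb ED_\omega\le C\big(r^{3/2}K^{-2}+r^2K^{52}d^{-1/4}+r/K\big)=O(r/K).$$

*Step 2: all contexts at once.* Let $\ell=\lfloor\gamma d/18\rfloor\ge d^{2/5}$. The computation in (10), with $Q=\mathcal X$ and $\ell$ in place of $r$, shows that the reasons of size at most $\ell$ have total rate at most $2\cdot4^{-\ell}$.

Define $D'_\omega$ in the same way as $D_\omega$, but ignoring these reasons. Except with probability $2t4^{-\ell}$, we have $D'_\omega=D_\omega$ for every $\omega$. In particular, $\mathbb ED'_\omega=O(r/K)$.

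Changing the status of a remaining reason $T$ affects at most a fraction $2^{-|T|}$ of the options, so it changes $D'_\omega$ by at most $2^{-|T|}$. Thus (5) applies with $b=2^{-\ell}$ and $v\le2t2^{-\ell}$, and gives
$$\mathbb P(D'_\omega>\mathbb ED'_\omega+1/d)\le2\exp(-2^\ell/d^3).$$
A union bound over at most $2^d$ contexts and $n$ values of $t$ yields the required realization. Since $r=O(\log(2+K))$, this completes the proof of Theorem 3.3. ∎

### A.6 Proofs of the Corollaries

In this subsection, expectations are over options.

**We first show Corollary 3.5.** Choose $u$ attaining $A_{\rm fix}(d,k)$. Let $a_i$ be a median of feature $i$, and put $b_i(x)=\mathbf 1[x_i>a_i]$.

We can generate $X$ as follows. For each feature, draw one candidate value from the lower half of its distribution and one from the upper half. Then select between the two with an independent uniform bit. Generate $Y$ in the same way. Given all the candidate values, a predictor of the form (1) is a member of $\mathcal H_k^{\rm fix}$ as a function of the selecting bits. Therefore
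$$\mathbb E\big[F_u(b(X),b(Y))\,G(X,Y)\big]\le A_{\rm fix}(d,k).$$

Let $\tilde u$ be the multilinear extension of $u$ to $[0,1]^d$, and set
$$h(x)=\beta\,\tilde u\Big(\big(\operatorname{logistic}(\beta(x_i-a_i))\big)_{i\le d}\Big)+\sum_ix_i.$$
For $\beta>0$, this function is smooth, strictly increasing and onto $\mathbb R$. As $\beta\to\infty$, the quantity $2H(X,Y)-1$ converges to $F_u(b(X),b(Y))$ almost surely on the event $b(X)\ne b(Y)$. This event has probability $1-2^{-d}$. By bounded convergence, both inequalities hold for large $\beta$, uniformly in $G$. ∎

**We now show Corollary 3.6.** Let $f$ be monotone and $\{-1,1\}$-valued, and take $m=\lfloor c\varepsilon\sqrt d\log d\rfloor$. For small $c$ and large $d$, Lemma A.2 and (4) give a tree of depth $d-m$ with $\mathbb E(f-\bar f)^2\le\varepsilon$. Label each leaf by the sign of $\bar f$, breaking ties arbitrarily. An error requires $|f-\bar f|\ge1$, so the error probability is at most $\varepsilon$.

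Conversely, apply (14) with $\mathcal G=\{\emptyset,\mathcal X\}$, $L=d$ and $e^{-t}=\lfloor d/2\rfloor/d$. The function $1-f^t$ is monotone. Every $\{0,1\}$-valued tree $g$ of depth $d-m$ agrees with it with probability
$$\langle f^t\rangle+\langle(1-2f^t)g\rangle=\tfrac12+O\big(\sqrt d\log d/m\big).$$
This is less than $1-\varepsilon$ once $m\ge C\sqrt d\log d/(\frac12-\varepsilon)$. ∎
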